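# Discussion of Gaussian credible bands on convex classes: half a derivative can be lost

Claude

*Autonomous unpublished manuscript*

It is a pleasure to return to the discussion by Ghosal (2015) of the paper of Szabó, van der Vaart and van Zanten (2015). That discussion makes a strong case for credible bands, which are easier to read than $L_2$-balls. Its recipe is attractively simple: take a Gaussian prior, form a credible $L_\infty$-ball around the posterior mean, and inflate it. On a weighted $\ell_1$-ball of Fourier coefficients, the result is an honest confidence band of minimax width, up to a logarithmic factor. Gaussian priors are also known to perform well in the $L_\infty$-distance on Hölder balls [Giné and Nickl (2011), Yoo and Ghosal (2016), Yang, Bhattacharya and Pati (2017)].

We ask how far the recipe extends to other convex symmetric classes in the white noise model. We first construct a class on which a linear estimator attains the minimax $L_\infty$-rate of regularity $\alpha$, while every Gaussian prior is limited, up to logarithms, to the rate of regularity $\max(\alpha-1/2,0)$. The same limit applies to every data-driven choice among polynomially many Gaussian priors. We then show that, for $\alpha>1/2$, this loss in the exponent is the worst possible among all convex symmetric classes that are bounded in some Hölder norm.

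Let us recall the goal set by Ghosal (2015). Given data $D_n$, a class $\mathcal B$ with minimax rate $\epsilon_n$, and a slowly increasing sequence $m_n\to\infty$, one seeks a region $\mathcal C(D_n)$ such that, uniformly over $f_0\in\mathcal B$:

(i) $\Pi(\mathcal C(D_n)\mid D_n)\ge 1-\gamma_n$,

(ii) $P_{f_0}(f_0\in\mathcal C(D_n))\to1$,

(iii) $\operatorname{diam}\mathcal C(D_n)=O_{P_{f_0}}(m_n\epsilon_n)$.

Here $\gamma_n<1$ is fixed or tends to zero, and we measure diameters in the $L_\infty$-distance.

One might expect a Gaussian prior to meet this goal on any convex symmetric class. On such a class each value $f(x)$ has a nearly minimax linear estimator [Donoho (1994)], and the known obstructions to all Gaussian priors are obstructions to linearity. Castillo (2008) bounded the contraction rate of a given Gaussian prior from below. Bounds valid for every covariance were obtained by Agapiou and Wang (2024) on spatially inhomogeneous Besov balls, and by Giordano, Ray and Schmidt-Hieber (2022) on generalized additive functions. These two papers use the $L_2$-distance, where all Gaussian priors can be slow only if all linear estimators are slow, as we explain at the end.

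Two other negative results are related. Ritov et al. (2014) showed that a Bayes estimator can be badly biased for some linear functional. Szabó (2014) showed that tuning the prior regularity by marginal likelihood can fail for linear functionals. A different tuning rule can restore $L_\infty$-optimality on standard classes [Yoo and van der Vaart (2017)]. In our example, neither linearity nor the tuning rule is at fault.

We observe $dY(t)=f(t)\,dt+n^{-1/2}\,dW(t)$, $0\le t\le1$. Let $\theta_i$ be the coefficients of $f$ in the basis $\phi_1=1$, $\phi_{2l}(x)=\sqrt2\cos(2\pi lx)$, $\phi_{2l+1}(x)=\sqrt2\sin(2\pi lx)$, and put
$$B(\alpha,R)=\Big\{f:\sum_{i\ge1} i^\alpha|\theta_i|\le R\Big\}.$$
Theorem 1 of Ghosal (2015) concerns the prior under which the $\theta_i$ are independent $N(0,i^{-2\alpha-1})$. It gives an inflated credible band that is honest on $B(\alpha,R)$ and has width $O(n^{-\alpha/(2\alpha+1)}\sqrt{\log n})$.

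By a Gaussian prior we mean any Gaussian measure on $L_2[0,1]$. Its mean and covariance are arbitrary and may depend on $n$ and on the class. We write $e_l(x)=\exp(2\pi\sqrt{-1}\,lx)$, $c_l(f)=\int fe_{-l}$ and $\langle g,v\rangle=\int gv$. The symbol $\lesssim$ hides a constant factor, and $\asymp$ means that $\lesssim$ holds in both directions.

**Theorem 1.** *Let $\alpha,R>0$ and $\max(\alpha-1/2,0)\le s<\alpha$. There is a compact convex symmetric set $\mathcal B\subset C[0,1]$, with $B(\alpha,R)\subset\mathcal B\subset B(s,R')$ for some $R'<\infty$, that has the following properties.*

*(a) The minimax $L_\infty$-risk on $\mathcal B$ is of order $\epsilon_n=(\log n/n)^{\alpha/(2\alpha+1)}$. This order is attained by $\tilde f=\int w_n(\cdot-t)\,dY(t)$, where $w_n$ is a deterministic trigonometric polynomial.*

*(b) There is $c>0$ such that, for all large $n$ and any Gaussian priors $\Pi_1,\dots,\Pi_L$ with $\log L\le cn^{1/(2s+1)}$, some $f_0\in\mathcal B$, depending on $n$ and the priors, satisfies*
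$$\mathrm E_{f_0}\max_{\lambda\le L}\Pi_\lambda\big(f:\|f-f_0\|_\infty\le\rho_n\mid D_n\big)\le\frac4n,\qquad \rho_n=\frac{c\,n^{-s/(2s+1)}}{(\log n)^5\log(Ln)}.$$

To see what this says about bands, let $\mathcal C$ be a region of any shape with credibility at least $1-\gamma$ under a mixture of the $L$ posteriors. The mixing weights may depend on the data in any way, so hierarchical Bayes, empirical Bayes and Lepski-type selection are all included. The region may also have been inflated. By Markov's inequality,
$$P_{f_0}\big(f_0\in\mathcal C,\ \operatorname{diam}\mathcal C\le\rho_n\big)\le\frac{4}{(1-\gamma)n}.$$
Hence, if $\log L=n^{o(1)}$, conditions (i)–(iii) force $m_n$ to grow like a power of $n$. On the other hand, the band of radius $m_n\epsilon_n$ around $\tilde f$ is honest for any $m_n\to\infty$.

For instance, take $\alpha=1$, $s=1/2$ and $L$ polynomial in $n$. Apart from logarithms, the optimal width is $n^{-1/3}$, whereas Gaussian priors need $n^{-1/4}$. For $\alpha=1/2$ and $s=0$ the optimal width is about $n^{-1/4}$, whereas Gaussian priors cannot improve on the order $(\log n)^{-6}$. When $s>0$, Ghosal's own prior with regularity $s$ attains the bound in (b) up to logarithms, because $\mathcal B\subset B(s,R')$.

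The class is obtained by adding narrow peaks to $B(\alpha,R)$. Each peak carries faint approximate copies of itself, built from small samples of its frequencies. An estimator can recover the peak from few coefficients by amplifying one of the copies. A Gaussian posterior can only shrink, so it must either retain a fixed fraction of the dimensions spanned by the peaks or miss most of the peaks. Sampling frequencies in this way is Maurey's empirical method [Pisier (1981)], familiar also from random Fourier features [Rahimi and Recht (2007)].

**Proof of Theorem 1.** We use two standard facts. First, let $G$ be a random real trigonometric polynomial of degree at most $2^{j+1}$, $j\ge1$, such that every $G(x)$ is centered and sub-Gaussian with variance parameter $\sigma^2$. Then
$$\mathrm E\|G\|_\infty\lesssim\sigma\sqrt j.\tag{1}$$
Indeed, by Bernstein's inequality for the derivative, $\|G\|_\infty$ is at most twice the maximum of $|G|$ over $2^{j+4}$ equally spaced points.

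Second, let $G$ be a centered Gaussian element of a separable Hilbert space with covariance eigenvalues $\tau_i$, and let $z$ be independent of $G$. If $\sum_i\min(\tau_i/\sigma^2,1)\ge d$, then
$$P\big(\|G+z\|^2\le\sigma^2d/4\big)\le e^{d/8}2^{-d/2}\le e^{-d/5}.\tag{2}$$
This follows from Markov's inequality and the bound $\mathrm E e^{-\|G+z\|^2/(2\sigma^2)}\le\prod_i(1+\tau_i/\sigma^2)^{-1/2}\le2^{-d/2}$.

*The class.* For $j\ge2$ let $I_j=\{2^j,\dots,2^{j+1}-1\}$ and
$$p_j(x)=2^{-j}\sum_{l\in I_j}\cos(2\pi lx).$$
For $0\le u<j$, draw $2^u$ frequencies independently and uniformly from $I_j$, and let $p_{j,u}$ be the average of the corresponding cosines. By Hoeffding's lemma and (1), we can fix a realization with
$$\|p_{j,u}-p_j\|_\infty\lesssim\sqrt j\,2^{-u/2}.\tag{3}$$
Put $\kappa=10^{-5}$ and
$$a_{j,u}=\frac{\kappa}{(j-u)^2},\qquad q_j=p_j+\sum_{u=0}^{j-1}a_{j,u}\,p_{j,u},\qquad H_j=j^{-5}2^{-js}.$$
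The coefficients $c_l(q_j)$ vanish unless $|l|\in I_j$. For $|l|\in I_j$ we have $c_l(p_j)=2^{-j-1}$. Moreover,
$$c_l(q_j-p_j)\ge0,\qquad \sum_lc_l(q_j-p_j)\le2\kappa,\qquad\|q_j\|_\infty=\sum_lc_l(q_j)\le2.\tag{4}$$

Let $\mathcal B$ be the closed convex hull in $C[0,1]$ of $B(\alpha,R)$ and all the functions $\pm H_jq_j(\cdot-t)$, $j\ge2$, $t\in[0,1]$. It is symmetric, and it is compact because $B(\alpha,R)$ is compact and $H_j\to0$. By (4), it lies in $B(s,R')$ with $R'=\max(R,2\cdot4^s)$.

*Part (a).* For $0\le u<j$ define
$$T_{j,u}=\sum_{v<u}a_{j,v}\,p_{j,v}+\Big(1+\sum_{v\ge u}a_{j,v}\Big)p_{j,u}.$$
This function has fewer than $2^{u+2}$ nonzero Fourier coefficients, and
$$0\le c_l(T_{j,u})\le(2/a_{j,u})\,c_l(q_j).\tag{5}$$
Since $q_j-T_{j,u}=(p_j-p_{j,u})+\sum_{v>u}a_{j,v}(p_{j,v}-p_{j,u})$, inequality (3) gives
$$\|q_j-T_{j,u}\|_\infty\lesssim\sqrt j\,2^{-u/2}.\tag{6}$$
For $u<0$ set $T_{j,u}=0$. Then (6) remains true by (4).

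Choose an integer $m\ge2$ with $2^m\asymp(n/\log n)^{1/(2\alpha+1)}$. For $j\ge m$ put $d_j=j-m+1$ and $u_j=m-1-\lceil8\log_2d_j\rceil$. Then
$$2^{u_j}\asymp2^md_j^{-8},\qquad1\le j-u_j\lesssim d_j,\qquad d_j\le j\le md_j.$$
Define $w=w_n$ by
$$c_l(w)=1\quad(|l|<2^m),\qquad c_l(w)=\frac{c_l(T_{j,u_j})}{c_l(q_j)}\quad(|l|\in I_j,\ j\ge m).$$
As $u_j<0$ for large $j$, this is a real trigonometric polynomial. By (5), for $j\ge m$,
$$\max_{|l|\in I_j}|c_l(w)|\lesssim d_j^2,\qquad\sum_{|l|\in I_j}c_l(w)^2\lesssim2^md_j^{-4}.\tag{7}$$

The bias $\|f_0-w*f_0\|_\infty$ is a continuous, translation invariant seminorm of $f_0$. It therefore suffices to bound it on $B(\alpha,R)$ and at the functions $H_jq_j$. On $B(\alpha,R)$ we have $\sum_l|l|^\alpha|c_l(f_0)|\le\sqrt2R$, so by (7) the bias is at most a multiple of $\sup_{j\ge m}d_j^22^{-j\alpha}\lesssim2^{-m\alpha}$. At $H_jq_j$ it vanishes if $j<m$. If $j\ge m$, then $w*q_j=T_{j,u_j}$, and (6) bounds the bias by a multiple of
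$$j^{-5}2^{-js}\sqrt j\,d_j^4\,2^{-m/2}\le2^{-m(s+1/2)}\le2^{-m\alpha}.$$

For the stochastic error, apply (1) to the frequencies below $2^m$ and to each higher block separately. With (7) this gives
$$\mathrm E_{f_0}\|\tilde f-w*f_0\|_\infty\lesssim\sqrt{2^m/n}\,\Big(\sqrt m+\sum_{j\ge m}\sqrt j\,d_j^{-2}\Big)\lesssim\sqrt{m2^m/n}.$$
The risk of $\tilde f$ is thus $O(\epsilon_n)$, uniformly on $\mathcal B$.

For the matching lower bound, and for part (b), we need a family of test functions. For $N=2^j$ let
$$g(x)=2\cos(3\pi Nx)\sum_{|l|<N/2}(1-2|l|/N)\,e_l(x),\qquad\Gamma=\{2k/N:0\le k<N/2\},$$
and write $g_t=g(\cdot-t)$. The sum is a Fejér kernel. Hence $\|g\|_1\le2$, $g(0)=N$, and $g$ vanishes on $\Gamma\setminus\{0\}$. The coefficients $c_l(g)$ lie in $[0,1]$ and vanish unless $N<|l|<2N$.

For small $c_0>0$, the $N/2$ functions $c_0N^{-\alpha-1}g_t$, $t\in\Gamma$, belong to $B(\alpha,R)$. They are $c_0N^{-\alpha}$-separated in $L_\infty$, and their squared $L_2$-norms are at most $c_0^2N^{-2\alpha-1}$. Fano's inequality with $N\asymp(n/\log n)^{1/(2\alpha+1)}$ completes the proof of (a).

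*Part (b).* Now choose $j$ so that $n^{1/(2s+1)}\le N=2^j<2n^{1/(2s+1)}$, and drop $j$ from $p_j$, $q_j$ and $H_j$. Then $H^2\le N^{-2s}\le N/n$. Let
$$r=\lceil20\log(Ln)\rceil,\qquad\rho=H/(1000\,r).$$
If $c$ is small and $n$ is large, then $r\le\kappa N$ and $\rho\ge\rho_n$.

We choose the true function at random. Draw $t_1,\dots,t_r$ uniformly without replacement from $\Gamma$, draw independent standard normal variables $\xi_1,\dots,\xi_r$, and set
$$f_0=\frac H{2r}\sum_{i=1}^r\xi_i\,q(\cdot-t_i).$$
Generate the data from $f_0$, and then draw $f$ from the posterior of an arbitrary Gaussian prior. We claim that, under the joint law,
$$P(\|f-f_0\|_\infty\le\rho)\le2e^{-r/20}.\tag{8}$$

The claim implies (b). Indeed, the event $\sum_i|\xi_i|\le2r$ has probability at least $1/2$, and on it $f_0\in\mathcal B$. The law of $f_0$ does not depend on the prior. We may therefore sum (8) over the $L$ priors and condition on this event. It follows that for some $f_0\in\mathcal B$ the expectation in (b) is at most $4Le^{-r/20}\le4/n$.

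To prove (8), let the prior have mean $\mu$ and covariance operator $K$. Put $S=K(K+n^{-1}I)^{-1}$, so that $0\le S\le I$. By conjugacy,
$$f-f_0=-(I-S)(f_0-\mu)+V+Z,\tag{9}$$
where $V\sim N(0,S^2/n)$, $Z\sim N(0,S/n)$ and $(t_i,\xi_i)_{i\le r}$ are independent.

Suppose first that $\operatorname{tr}S\ge\kappa N$. Apply (2) in $L_2$ with $G=Z$, $\sigma^2=1/n$ and $d=\kappa N$. Since $\rho^2\le\kappa N/(4n)$, the probability in (8) is at most $e^{-\kappa N/5}\le e^{-r/5}$.

Suppose next that $\operatorname{tr}S<\kappa N$. For complex-valued $v\in L_2$ we have $\langle g_t,v\rangle=\sum_lc_l(g)c_l(v)e_l(t)$. Each residue class modulo $N/2$ contains at most four frequencies of $g$. Parseval's identity on $\Gamma$ therefore shows that the average of $|\langle g_t,v\rangle|^2$ over $t\in\Gamma$ is at most $4\|v\|_2^2$. Define
$$\Psi(t)=\sum_lc_l(q)\,|\langle g_t,Se_l\rangle|^2.$$
By (4) and $0\le S\le I$,
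$$\frac1{|\Gamma|}\sum_{t\in\Gamma}\Psi(t)\le4\sum_lc_l(q)\|Se_l\|_2^2\le4\Big(\frac{\operatorname{tr}S^2}{2N}+2\kappa\Big)\le10\kappa.$$
Thus $\Psi$ exceeds $160\kappa$ on at most one sixteenth of $\Gamma$. Let $J=\{i:\Psi(t_i)\le160\kappa\}$ and $k=|J|$. A union bound over subsets of $\{1,\dots,r\}$ gives
$$P(k<r/2)\le2^r16^{-r/2}=2^{-r}.\tag{10}$$

Condition on $t_1,\dots,t_r$, assume that $k\ge r/2$, and consider the real matrix
$$A=\big(\langle g_{t_i},(I-S)\,q(\cdot-t_{i'})\rangle\big)_{i,i'\in J}.$$
For $t,t'\in\Gamma$, the number $\langle g_t,p(\cdot-t')\rangle=g(t-t')/(2N)$ equals $1/2$ if $t=t'$ and $0$ otherwise. Expanding the remaining terms in Fourier series gives
$$A-\tfrac12I=\sum_l\big(c_l(q-p)\,x_l-c_l(q)\,y_l\big)z_l^{\mathsf T},$$
where the vectors $x_l$, $y_l$ and $z_l$ have coordinates $\langle g_{t_i},e_l\rangle$, $\langle g_{t_i},Se_l\rangle$ and $e_l(-t_i)$, $i\in J$. Their Euclidean norms satisfy $|x_l|\le|z_l|=\sqrt k$. By (4) and the Cauchy–Schwarz inequality,
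$$\sum_lc_l(q)|y_l|\le\Big(2\sum_{i\in J}\Psi(t_i)\Big)^{1/2}\le\sqrt{320\kappa k}.$$
By the triangle inequality for the nuclear norm, the singular values of $A-\frac12I$ sum to at most $(2\kappa+\sqrt{320\kappa})k\le k/8$. At most $k/2$ of them can exceed $1/4$. Consequently $A$ has at least $k/2$ singular values that are at least $1/4$.

By (9), the vector $U=(\langle g_{t_i},f-f_0\rangle)_{i\in J}$ is the sum of $-\frac H{2r}A(\xi_i)_{i\in J}$ and an independent term. If $\|f-f_0\|_\infty\le\rho$, then, since $\|g\|_1\le2$,
$$|U|^2\le4k\rho^2\le\Big(\frac H{8r}\Big)^2\frac k8.$$
By (2) with $\sigma=H/(8r)$ and $d=k/2$, this event has conditional probability at most $e^{-k/10}\le e^{-r/20}$. Together with (10), this proves (8). $\square$

We next ask whether some other class could make the loss larger. The following result assumes no connection between the class and any basis. Apart from Hölder continuity of an arbitrarily small order, regularity enters only through the minimax rate. We write $\hat f$ for the posterior mean.

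**Theorem 2.** *Let $\alpha>1/2$ and $s=\alpha-1/2$. Let $\mathcal B\subset C[0,1]$ be convex, symmetric and bounded in the Hölder norm of some order $\eta_0\in(0,1]$. Suppose that its minimax $L_\infty$-risk is at most $n^{-\alpha/(2\alpha+1)+o(1)}$. Then there are a centered Gaussian prior $\Pi$ on $C[0,1]$, depending on $\mathcal B$ but not on $n$, and a sequence $\delta_n\le n^{-s/(2s+1)+o(1)}$, such that*
$$\sup_{f_0\in\mathcal B}\mathrm E_{f_0}\int\|f-f_0\|_\infty\,d\Pi(f\mid D_n)\le\delta_n.$$
*Moreover, let $0<\gamma\le1/2$ and let $h_n$ be the posterior $(1-\gamma)$-quantile of $\|f-\hat f\|_\infty$. Then $h_n\le\delta_n/\gamma$ and, for all $n\ge1$ and $x\ge0$,*
$$\sup_{f_0\in\mathcal B}P_{f_0}\big(\|f_0-\hat f\|_\infty>(2x+3)h_n\big)\le e^{-x^2/2}.$$

Thus the credible band, inflated by any factor tending to infinity, is honest. The class of Theorem 1 satisfies the Hölder condition whenever $s>0$. For $\alpha>1/2$, the two theorems therefore determine the best width exponent that Gaussian priors can guarantee over the classes of Theorem 2. It is exactly
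$$\frac{2\alpha-1}{4\alpha},\qquad\text{against the minimax exponent}\quad\frac{\alpha}{2\alpha+1}.$$
For $\alpha\le1/2$ no positive exponent can be guaranteed, since $s>0$ may be arbitrarily small in Theorem 1.

The proof encloses $\mathcal B$ in the unit ball of a suitable reproducing kernel Hilbert space. The norm is found by a duality argument in the spirit of the domination theorem of Pietsch (1967). For Hölder and other classical spaces, Schölpple and Steinwart (2023) showed that such an enclosure can cost half a derivative in dimension one. That fact alone does not limit Gaussian priors, which do well on Hölder balls. Theorem 1 shows that on other classes the cost is unavoidable.

**Proof of Theorem 2.** We may assume that $\mathcal B\ne\{0\}$. Let $X$ be the linear span of $\mathcal B$, and let $\|\cdot\|_{\mathcal B}$ be the Minkowski functional of $\mathcal B$. For $\eta>0$, let $\mathcal L_\eta$ consist of all evaluations $f\mapsto f(x)$ and all difference quotients $f\mapsto(f(x)-f(y))/|x-y|^\eta$, $x\ne y$.

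*Splitting the functionals.* Let $f\in\mathcal B$ with $0<\|f\|_2\le1$. At sample size $n=\lfloor\|f\|_2^{-2}\rfloor$, the sum of the error probabilities of any test between $f$ and $-f$ is bounded below by a universal constant. The minimax risk is then at least a fixed multiple of $\|f\|_\infty$. Since $\mathcal B$ is bounded, we conclude that $\|f\|_\infty\lesssim\|f\|_2^b$ on $\mathcal B$ for every $0<b<2\alpha/(2\alpha+1)$. The Hölder condition gives $|\ell(f)|\lesssim\|f\|_\infty^{1-\eta/\eta_0}$ for $f\in\mathcal B$, $\ell\in\mathcal L_\eta$ and $\eta<\eta_0$.

Fix $1/2<\beta<\beta'<\alpha$. By the last two bounds, there is $\eta>0$ such that
$$|\ell(f)|\lesssim\|f\|_2^{2\beta'/(2\beta'+1)}\le\sqrt k\,\|f\|_2+k^{-\beta'}$$
for all $f\in\mathcal B$, $\ell\in\mathcal L_\eta$ and $k\ge1$. The second step is the weighted arithmetic–geometric mean inequality. By homogeneity, $|\ell(f)|\le C\sqrt k\|f\|_2+Ck^{-\beta'}\|f\|_{\mathcal B}$ on $X$. Extending $\ell$ from the diagonal of $L_2\times X$ by the Hahn–Banach theorem, we obtain $w_{\ell,k}\in L_2$ and linear functionals $b_{\ell,k}$ on $X$ with
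$$\ell(f)=\langle w_{\ell,k},f\rangle+b_{\ell,k}(f),\qquad\|w_{\ell,k}\|_2\le C\sqrt k,\qquad|b_{\ell,k}(f)|\le Ck^{-\beta'}\|f\|_{\mathcal B}.\tag{11}$$

*A quadratic form for each sample size.* Let $\mathcal Q$ be the set of quadratic forms $Q$ on $X$ with $0\le Q(f)\le\|f\|_{\mathcal B}^2$. It is convex, and it is compact under pointwise convergence by Tychonoff's theorem. We claim that for every $n\ge1$ there is $Q=Q_{\beta,n}\in\mathcal Q$ such that
$$\ell(f)^2\le C_\beta\,n^{-1+1/(2\beta)}\big(Q(f)+n\|f\|_2^2\big),\qquad f\in X,\ \ell\in\mathcal L_\eta,\tag{12}$$
where $C_\beta$ does not depend on $n$.

By compactness, it is enough to prove (12) on a finite-dimensional subspace $X_0\subset X$ and a finite set $\mathcal L_0\subset\mathcal L_\eta$, with $C_\beta$ independent of both. Put
$$v(\ell,Q)=\sup_{f\in X_0}\big\{2\ell(f)-Q(f)-n\|f\|_2^2\big\}.$$
This is the squared norm of $\ell$ when $X_0$ carries the norm $(Q+n\|\cdot\|_2^2)^{1/2}$. It is finite, and it is convex and lower semicontinuous in $Q$. The minimax theorem [Fan (1953)] gives
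$$\min_{Q\in\mathcal Q}\max_{\ell\in\mathcal L_0}v(\ell,Q)=\sup_\mu\min_{Q\in\mathcal Q}\int v(\ell,Q)\,d\mu(\ell),$$
where $\mu$ ranges over probability measures on $\mathcal L_0$. So we may choose $Q$ after $\mu$ is given.

Add to $\mu$ twice the uniform distribution on the evaluations at an equally spaced grid, and call the resulting measure $\nu$. It has mass $3$. Write $\|f\|_\nu^2=\int\ell(f)^2\,d\nu(\ell)$. As $X_0$ is a finite-dimensional space of continuous functions, a sufficiently fine grid ensures that $\|f\|_2\le\|f\|_\nu$ on $X_0$. Take
$$Q(f)=c_1\sum_{k\in\{1,2,4,\dots\}}k^{2\beta}\int b_{\ell,k}(f)^2\,d\nu(\ell).$$
By (11), $Q\in\mathcal Q$ for some $c_1>0$ that depends only on $C$ and $\beta'-\beta$.

Let $\omega_1\ge\omega_2\ge\cdots$ be the singular values of the map $f\mapsto(\ell(f))_\ell$ from $X_0$, with the norm above, to $L_2(\nu)$. Then
$$\int v(\ell,Q)\,d\mu(\ell)\le\int v(\ell,Q)\,d\nu(\ell)=\sum_i\omega_i^2.$$

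Fix $i\le\dim X_0$ and a dyadic $k$. The map $f\mapsto(\langle w_{\ell,k},f\rangle)_\ell$ from $L_2[0,1]$ to $L_2(\nu)$ has squared Hilbert–Schmidt norm at most $3C^2k$. Its operator norm is therefore at most $C\sqrt{3k/i}$ on a subspace of codimension less than $i$. By the Courant–Fischer principle, this subspace contains an $f\in X_0$ with $Q(f)+n\|f\|_2^2=1$ and $\|f\|_\nu\ge\omega_i$. For this $f$, (11) and the definition of $Q$ yield
$$\omega_i\le\|f\|_\nu\le C_1\sqrt{k/i}\,\|f\|_2+C_1k^{-\beta},\tag{13}$$
with $C_1=\max(\sqrt3\,C,c_1^{-1/2})$.

We use (13) in two ways. Inserting $\|f\|_2\le n^{-1/2}$ and taking $k\asymp(ni)^{1/(2\beta+1)}$ gives
$$\omega_i\lesssim(ni)^{-\beta/(2\beta+1)}.$$
For $i\ge4C_1^2$, insert instead $\|f\|_2\le\|f\|_\nu$ and take the largest dyadic $k\le i/(4C_1^2)$. The first term on the right of (13) is then at most $\|f\|_\nu/2$, so $\omega_i\lesssim i^{-\beta}$. For smaller $i$ this follows from the first bound. Splitting the sum at $i_0=n^{1/(2\beta)}$ and using $\beta>1/2$, we find
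$$\sum_i\omega_i^2\lesssim n^{-2\beta/(2\beta+1)}\,i_0^{1/(2\beta+1)}+i_0^{1-2\beta}=2n^{-1+1/(2\beta)}.$$
No constant depends on $n$, $X_0$, $\mathcal L_0$ or $\mu$. This proves (12).

*The prior.* Choose $\beta_r\uparrow\alpha$, $r\ge1$, in $(1/2,\alpha)$, and let $\eta_r$ be the corresponding exponents. Set
$$Q^*=c_2\|\cdot\|_2^2+\sum_{r\ge1}\sum_{m\ge1}2^{-r-2}m^{-2}\,Q_{\beta_r,2^{m-1}},$$
with $c_2>0$ so small that $Q^*\le1$ on $\mathcal B$. Applying (12) at the sample size $2^{m-1}\le n<2^m$ gives, for all $r$ and $n$,
$$\ell(f)^2\le v_{n,r}\big(Q^*(f)+n\|f\|_2^2\big),\qquad f\in X,\ \ell\in\mathcal L_{\eta_r},\tag{14}$$
where $v_{n,r}=C'_r(\log 2n)^2\,n^{-1+1/(2\beta_r)}$.

By the case $n=1$, the inclusion of $X$ in $C[0,1]$ extends continuously to the Hilbert space completion of $(X,Q^*)$. Let $\mathbb H$ be the image of this extension, with the quotient norm. It is a reproducing kernel Hilbert space whose unit ball contains $\mathcal B$. Passing to limits and minimizing over preimages shows that (14) holds on $\mathbb H$, with $\|f\|_{\mathbb H}^2$ in place of $Q^*(f)$.

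Let $\Pi$ be the law of the centered Gaussian process whose covariance is the kernel of $\mathbb H$. By (14), its increments have variance $O(|x-y|^{2\eta_1})$, so it has a continuous version. The inclusion of $\mathbb H$ in $L_2$ is compact and injective. Hence $\mathbb H$ has an orthonormal basis $(\chi_i)$ that is also orthogonal in $L_2$, and $\Pi$ is the law of $\sum_i\xi_i\chi_i$ with independent standard normal $\xi_i$.

Put $\tau_i=\|\chi_i\|_2^2$, and write $f_0\in\mathcal B$ as $\sum_i\xi_{0i}\chi_i$ with $\sum_i\xi_{0i}^2\le1$. By conjugacy, $Z=f-\hat f$, $V=\hat f-\mathrm E_{f_0}\hat f$ and the bias have the representations
$$Z=\sum_i\frac{\zeta_i\chi_i}{\sqrt{1+n\tau_i}},\qquad V=\sum_i\frac{\sqrt{n\tau_i}\,\varepsilon_i\chi_i}{1+n\tau_i},\qquad f_0-\mathrm E_{f_0}\hat f=\sum_i\frac{\xi_{0i}\chi_i}{1+n\tau_i},$$
where the $\zeta_i$ and $\varepsilon_i$ are independent and standard normal.

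*Size and coverage.* The variance of $\ell(Z)$ is the squared norm of $\ell$ with respect to $(\|\cdot\|_{\mathbb H}^2+n\|\cdot\|_2^2)^{1/2}$. Thus (14) gives
$$\mathrm EZ(x)^2\le v_{n,r},\qquad\mathrm E|Z(x)-Z(y)|^2\le v_{n,r}|x-y|^{2\eta_r}.$$
By the entropy bound in Corollary 2.2.8 of van der Vaart and Wellner (1996), $\mathrm E\|Z\|_\infty\lesssim\sqrt{v_{n,r}}$, with a constant that depends on $r$. Since $r$ is arbitrary,
$$\delta_n:=4\,\mathrm E\|Z\|_\infty\le n^{-1/2+1/(4\alpha)+o(1)}=n^{-s/(2s+1)+o(1)}.$$

Let $\sigma_n^2=\sup_x\mathrm EZ(x)^2$. By the Cauchy–Schwarz inequality, the supremum norm of the bias is at most $\sigma_n\le2\,\mathrm E\|Z\|_\infty$. The covariance of $V$ is dominated by that of $Z$, so by Anderson's inequality $\|V\|_\infty$ is stochastically smaller than $\|Z\|_\infty$. Adding the three contributions proves the first assertion, and Markov's inequality gives $h_n\le\delta_n/\gamma$.

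Finally, $h_n$ is at least the median of $\|Z\|_\infty$, which is at least $\sigma_n/2$. By Borell's inequality for deviations from the median [Proposition A.2.1 of van der Vaart and Wellner (1996)],
$$P_{f_0}\big(\|f_0-\hat f\|_\infty>(2x+3)h_n\big)\le P\big(\|Z\|_\infty>h_n+x\sigma_n\big)\le e^{-x^2/2}.\qquad\square$$

Theorem 1 has no analog in the $L_2$-distance. Suppose that a linear estimator with operator $A$ has mean squared $L_2$-error at most $\epsilon^2$ on a bounded class. Then $\|A\|_{\mathrm{HS}}^2\le n\epsilon^2$ and $\|(I-A)f_0\|_2\le\epsilon$ on the class. Let $P$ be the spectral projection of $(I-A)^*(I-A)$ for the interval $[0,1/4]$. On its range $\|Av\|_2\ge\|v\|_2/2$, so its rank is at most $4n\epsilon^2$. Also $\|(I-P)f_0\|_2\le2\epsilon$. By (9), the prior $N(0,\tau P)$ with $\tau$ large has expected squared posterior error $O(\epsilon^2)$. Hence, in $L_2$, some Gaussian prior always matches the best linear rate.

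Several questions remain. Our theorems match in the exponent of $n$, and we have not determined the lower order factors. Part (b) of Theorem 1 concerns finite families of priors, and it would be interesting to know how large a family must be to remove the polynomial loss. The proof uses the linearity of the posterior mean, so it does not cover Laplace or other non-Gaussian log-concave priors. Finally, our class was built for the purpose. We do not know whether the same gap occurs on a classical smoothness class, for example in an inverse problem in which a sparse set of high frequencies is observed much more accurately than the rest.
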